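\documentclass[12pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{proposition}{Proposition}

\title{Globally optimal pulses and speed limits for\\ lossless optomechanical two-mode squeezing}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In this article we study the largest two-mode squeezing $r$ that can be prepared from the vacuum in time $T$, when a blue-detuned cavity field and a mechanical resonator interact without loss through a linear coupling bounded by $G$. The mechanical frequency is the unit, and the final state must be exactly a two-mode squeezed vacuum. First, we show that this bilinear control problem is equivalent to a convex one. Its solution is unique up to a sign symmetry and, once the sign is fixed, the known necessary conditions are sufficient for any trajectory ending with $r>0$. Next, we determine the optimal pulse whenever $G\geq 1/10$ or $T\leq 2\pi$: it vanishes for $T\leq\pi/4$ and is otherwise bang-bang-singular-bang, with the singular arc possibly absent. We also show that some restriction on $G$ and $T$ is needed. Finally, we obtain sharp speed limits. For $\pi/4<T<\pi/2$ the supremum of $\cosh 2r$ over all coupling strengths is $\tan^2T$, while for $T\geq\pi/2$ and every $G$ we find the maximum of $r$ up to an absolute additive constant.
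\end{abstract}

\section{Introduction}

Radiation pressure couples the field of an optical cavity to the motion of a mirror, and this coupling can entangle light with a massive object \cite{Aspelmeyer14}. The entanglement may be produced in a stationary state under continuous driving \cite{Vitali07}, or with pulses \cite{Hofer11,Palomaki13}, which are not subject to a stability requirement. For pulsed schemes it is natural to ask how much entanglement a given time and a given coupling strength can produce.

Stefanatos \cite{Stefanatos17} posed this question without the rotating wave approximation, as a control problem in hyperbolic space whose input is the coupling $g(t)\in[-G,G]$. He showed from Pontryagin's principle that an optimal coupling takes the values $\pm G$, or the singular value $0$ on a certain plane, and he excluded some short pulse sequences. The sequence itself was found numerically. His examples have $G\geq1$, and the reported controls are bang-bang-bang or bang-bang-singular-bang. They were tested against necessary conditions, which leaves their global optimality open.

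The later work known to us on the optimal control of optomechanical entanglement is numerical. It includes Bayesian optimization \cite{Pitchford20}, Krotov's algorithm with the detuning as input \cite{Chen24}, and the joint design of driving and feedback \cite{Schmerling26}. Fast protocols with an unrestricted coupling were studied for state transfer and for entangling nodes of a linear network in \cite{Jacobs16}. The closest exact result is that of Kraus, Hammerer, Giedke and Cirac \cite{Kraus03}, who allow instantaneous local phase rotations and obtain the optimum $r=GT$ in our notation. Such rotations are not available here, and the answer turns out to be quite different.

In the present paper we treat the problem of \cite{Stefanatos17} analytically, under the same assumptions: no loss, a detuning equal to the mechanical frequency, a vacuum initial state and an exact two-mode squeezed target. Let $r^*(G,T)$ be the maximum squeezing parameter. We prove three results.
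\begin{enumerate}
\item For all $G$ and $T$ the problem is convex in suitable variables. After a sign normalization, the optimal control is unique and has finitely many switchings, and the necessary conditions of \cite{Stefanatos17} are sufficient for trajectories ending with $r>0$ (Theorem \ref{thm:convex}).
\item If $T>\pi/4$, and either $G\geq1/10$ or $T\leq2\pi$, the optimal sequence is $G,-G,0,G$, where the third pulse may be absent (Theorem \ref{thm:pulse}). This range contains every example of \cite{Stefanatos17}.
\item For every $G$, $r^*>0$ exactly when $T>\pi/4$. As $G\to\infty$, $r^*$ tends to an explicit finite limit if $T<\pi/2$, and equals $(T-\pi/2)\sqrt G+\frac12\ln G+O(1)$ for fixed $T\geq\pi/2$ (Theorem \ref{thm:limits}).
\end{enumerate}
For $G<1/10$ together with $T>2\pi$ we do not determine the pulse sequence, although the first and third results still apply.

Several of the tools are classical. That concavity makes the maximum principle sufficient goes back to Mangasarian \cite{Mangasarian66}, and our proof of sufficiency uses a verification function in the manner of Krotov \cite{Krotov96}. Exact reformulations of nonconvex control problems with cone constraints are familiar in spacecraft guidance \cite{Acikmese07}, and the Ermakov equation has been used in the time-optimal control of a single oscillator \cite{Stefanatos10}. We have not found the convexity of the present problem in the literature.

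The article is organized as follows. Section \ref{sec:model} recalls the control system, and section \ref{sec:convex} establishes its convexity. In section \ref{sec:solution} we construct the optimal pulse sequence. The speed limits are derived in section \ref{sec:limits}, and section \ref{sec:conclusion} contains concluding remarks.

\section{Optomechanical entanglement and the control system}
\label{sec:model}

We measure time so that the mechanical period is $2\pi$. The Hamiltonian is
\[
H=-\hat a^+\hat a+\hat b^+\hat b+g(t)(\hat a^++\hat a)(\hat b^++\hat b),
\]
where $g$ is measurable and $|g|\leq G$. Both modes start in the vacuum, and the state at time $T$ is required to be
\[
|\psi_r\rangle=\frac{1}{\cosh r}\sum_{n\geq0}(-i\tanh r)^n|n\rangle_a|n\rangle_b
\]
for some $r\geq0$. The entanglement of this state increases with $r$.

It is shown in \cite[section 3]{Stefanatos17} that the evolution is described by four normalized second moments $Q_1,Q_2,Q_3,J_0$. With $q=-Q_1$, $u=2g$ and $U=2G$, the vector $x=(q,Q_2,Q_3,J_0)$ obeys
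\begin{equation}\label{system}
\dot q=u(J_0-Q_3),\quad \dot Q_2=2Q_3,\quad \dot Q_3=uq-2Q_2,\quad \dot J_0=uq,\qquad |u|\leq U.
\end{equation}
The state $|\psi_r\rangle$ corresponds to $(\sinh2r,0,0,\cosh2r)$. We call a solution of \eqref{system} with $x(0)=(0,0,0,1)$ a \emph{trajectory}. The problem is to maximize $q(T)$ over trajectories with $Q_2(T)=Q_3(T)=0$. The control $u=0$ meets these conditions, and the reachable set is compact by Filippov's theorem \cite{Agrachev04}, so the maximum $\sinh 2r^*$ is attained.

Set $w=J_0-Q_3$. Then $\dot w=2Q_2$ and $\ddot w=4Q_3$, and \eqref{system} becomes
\begin{equation}\label{linear}
\dddot w+4\dot w=4uq,\qquad \dot q=uw.
\end{equation}
We will specify a solution by the pair of functions $(w,q)$. The final conditions read
\begin{equation}\label{target}
\dot w(T)=\ddot w(T)=0,
\end{equation}
and then $w(T)=J_0(T)=\cosh2r$. We use the Minkowski product
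\[
\langle x,\tilde x\rangle=J_0\tilde J_0-q\tilde q-Q_2\tilde Q_2-Q_3\tilde Q_3
=w\tilde w+\tfrac14\big(w\ddot{\tilde w}+\ddot w\tilde w-\dot w\dot{\tilde w}\big)-q\tilde q .
\]
For any two solutions, with controls $u$ and $\tilde u$,
\begin{equation}\label{product}
\frac{d}{dt}\langle \tilde x,x\rangle=(\tilde u-u)(\tilde q w-\tilde w q).
\end{equation}
In particular, trajectories stay in the hyperbolic space $H^3=\{\langle x,x\rangle=1,\ J_0>0\}$. There $w>0$, and $\langle\tilde x,x\rangle\geq1$ with equality only if $\tilde x=x$. In terms of $\rho=\sqrt w$, the relation $\langle x,x\rangle=1$ is the Ermakov-type equation
\begin{equation}\label{ermakov}
\ddot\rho+\rho=\frac{1+q^2}{\rho^3}.
\end{equation}

Replacing $(q,u)$ by $(|q|,u\operatorname{sgn}q)$ turns a trajectory into another one with the same $w$. \emph{From now on, trajectories are normalized so that $q\geq0$}, and uniqueness refers to this class. The other optimal trajectories arise by changing the sign of $q$ and $u$ between zeros of $q$.

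\section{Entanglement creation as a convex problem}
\label{sec:convex}

The endpoint of an optimal trajectory lies on the boundary of the set reachable at time $T$ under \eqref{system}. Pontryagin's principle \cite[chapter 12]{Agrachev04} then gives a nonzero covector on $H^3$, transported by the flow, for which $u$ maximizes the control Hamiltonian almost everywhere. By \eqref{product}, this covector has the form $\langle\cdot,\Lambda\rangle$, where $\Lambda=(W,V)$ solves \eqref{linear} with the same control and is not a multiple of $x$. We call any such solution a \emph{costate}, and define
\begin{equation}\label{mu}
\phi=\frac Ww,\qquad \mu=q\phi-V,\qquad\text{so that}\qquad \dot\mu=q\dot\phi .
\end{equation}
Adding a multiple of $x$ to $\Lambda$ changes neither $\mu$ nor $\dot\phi$. The control Hamiltonian is
\begin{equation}\label{Hc}
H_c=\langle\dot x,\Lambda\rangle=uw\mu+\tfrac14\big(\dot w\ddot W-\ddot w\dot W\big),
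\end{equation}
and the maximum condition is
\begin{equation}\label{pmp}
u\mu=U|\mu|\quad\text{almost everywhere}.
\end{equation}
The switching function of \cite{Stefanatos17} is $-w\mu$, and the generalized Legendre--Clebsch condition used there is $\dot\phi\geq0$ on singular arcs.

\begin{lemma}\label{lem:arcs}
If a trajectory has a costate satisfying \eqref{pmp}, then finitely many points divide $[0,T]$ into open intervals of two kinds: bang arcs, where $\mu\neq0$, $u=U\operatorname{sgn}\mu$ and $q>0$, and singular arcs, where $\mu=q=u=0$. Moreover, $\mu$ vanishes at every zero of $q$ in $(0,T)$.
\end{lemma}

\begin{proof}
The function $\phi$ is $C^2$. If $\mu,\dot\phi,\ddot\phi$ all vanished at $t_0$, then $\Lambda-\phi(t_0)x$ would vanish at $t_0$, hence identically. So on each side of a zero $t_0$ of $\mu$, and close to it, $\dot\phi$ has a fixed strict sign. Since $q\geq0$, \eqref{mu} shows that $\mu$ is monotone there. On a smaller one-sided neighbourhood it is therefore either nowhere zero or identically zero. In the second case $q=0$, and so $u=0$. Compactness gives the finite partition. Finally, $q$ is strictly monotone near any point where $\mu\ne0$. Being nonnegative, it cannot vanish at such a point of $(0,T)$.
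\end{proof}

\begin{theorem}\label{thm:convex}
Let $G>0$ and $T>0$.
\begin{enumerate}
\item[(a)] Trajectories correspond one-to-one to the Lipschitz curves $(Q_2,Q_3,J_0)$ that start at $(0,0,1)$ and satisfy, almost everywhere,
\begin{equation}\label{cone}
\dot Q_2=2Q_3,\qquad \dot Q_3=\dot J_0-2Q_2,\qquad \sqrt{1+Q_2^2+Q_3^2+\dot J_0^2/U^2}\leq J_0 .
\end{equation}
Thus the problem is to maximize the linear functional $J_0(T)$ over a convex set.
\item[(b)] The optimal trajectory is unique and consists of finitely many bang and singular arcs.
\item[(c)] Suppose that a trajectory satisfies \eqref{target} with $q(T)>0$, and has a costate for which \eqref{pmp} holds and $\dot\phi\geq0$ on singular arcs. Then it is the optimal trajectory.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) On a trajectory, $q^2=J_0^2-1-Q_2^2-Q_3^2$ and $|\dot J_0|\leq Uq$, which gives \eqref{cone}. Conversely, given \eqref{cone}, define $q\geq0$ by the same formula. Put $u=\dot J_0/q$ where $q>0$ and $u=0$ elsewhere. Then $|u|\leq U$, $\dot J_0=uq$ and $\frac{d}{dt}q^2=2w\dot J_0=2uwq$ almost everywhere. The derivative of $\sqrt{q^2+\varepsilon}$ converges boundedly to $uw$ as $\varepsilon\downarrow0$, so $\dot q=uw$.

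(b) Let $x$ and $\tilde x$ be optimal, and average their components $(Q_2,Q_3,J_0)$. By (a) this defines an optimal trajectory $\bar x$, for which
\[
\bar q^2=\tfrac14(q+\tilde q)^2+\tfrac12\big(\langle\tilde x,x\rangle-1\big),\qquad |\bar u|\bar q\leq\tfrac12U(q+\tilde q).
\]
On an interval where $x\neq\tilde x$ we would have $\bar q>0$ and $|\bar u|<U$, contrary to Lemma \ref{lem:arcs}. The same lemma gives the finite number of arcs.

(c) Let $x$ be the given trajectory. Define
\[
\chi=\frac Vq=\phi-\frac\mu q\quad\text{on bang arcs},\qquad \chi=\phi\quad\text{on singular arcs}.
\]
If $q$ vanishes at an end $t_0\in(0,T)$ of a bang arc, then $\mu(t_0)=0$. On that arc $q$ is comparable to $|t-t_0|$, and $\mu=O(|t-t_0|^2)$ by \eqref{mu}. Hence $\chi$ extends continuously to $(0,T]$. Also $\chi=O(1/t)$ as $t\to0$. On bang arcs $\dot\chi=uw\mu/q^2>0$, and on singular arcs $\dot\chi\geq0$ by assumption.

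For any trajectory $\tilde x$ satisfying \eqref{target}, let
\[
E=\langle\tilde x-x,\Lambda-\chi x\rangle=\langle\tilde x-x,\Lambda\rangle-\chi\big(\langle\tilde x,x\rangle-1\big).
\]
Since $\langle\tilde x,x\rangle-1=-\frac12\langle\tilde x-x,\tilde x-x\rangle=O(t^2)$, we have $E(0^+)=0$. By \eqref{product},
\[
\dot E=(\tilde u-u)\big[\tilde q(W-\chi w)-\tilde w(V-\chi q)\big]-\dot\chi\big(\langle\tilde x,x\rangle-1\big).
\]
The square bracket vanishes on singular arcs. On bang arcs it equals $\tilde qw\mu/q$, and $(\tilde u-u)\mu\leq0$ by \eqref{pmp}. So the first term is never positive.

At time $T$, the vector $\Lambda-\chi x$ has no $q$ component, and $\tilde x-x$ has no $Q_2$ or $Q_3$ component. Let $\ell$ be the $J_0$ component of $\Lambda-\chi x$ at time $T$; it does not depend on $\tilde x$. Then
\[
\ell\,\big(\tilde J_0(T)-J_0(T)\big)=E(T)\leq-\int_0^T\dot\chi\,\big(\langle\tilde x,x\rangle-1\big)\,dt\leq0 .
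\]
For $\tilde u=0$ the integral is strictly positive, because the last arc of $x$ is a bang arc, while $\tilde J_0(T)=1<J_0(T)$. Therefore $\ell>0$. It follows that $\tilde J_0(T)\leq J_0(T)$ for every $\tilde x$.
\end{proof}

\section{Analysis of the optimal solution}
\label{sec:solution}

We introduce the constants
\begin{equation}\label{constants}
\alpha=\sqrt{\frac{\sqrt{1+4G^2}-1}{2}},\qquad \beta=\sqrt{1+\alpha^2},\qquad \kappa=\frac\alpha\beta,\qquad \tau=\frac{\pi}{2\beta}.
\end{equation}
They satisfy $U=2\alpha\beta$, $\beta^2=1/(1-\kappa^2)$ and $G=\kappa/(1-\kappa^2)$. A \emph{four-pulse trajectory} is a trajectory with control
\begin{equation}\label{pulse}
g(t)=\begin{cases}G,&0<t<t_1,\\-G,&t_1<t<t_2,\\0,&t_2<t<t_3,\\G,&t_3<t<T,\end{cases}
\qquad 0<t_1<t_2\leq t_3<T,
\end{equation}
whose switching times solve the three equations
\begin{equation}\label{switching}
(t_3-t_2)\,q(t_2)=0,\qquad \dot w(T)=0,\qquad \ddot w(T)=0,
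\end{equation}
and for which $q\geq0$, $\dot w>0$ on $(0,T)$, and $T-t_3<\tau$. The equations involve only elementary functions, since \eqref{linear} has constant coefficients on each arc. When $t_2=t_3$ the control is bang-bang-bang.

\begin{theorem}\label{thm:pulse}
For every $G>0$ and $T>\pi/4$ there is a four-pulse trajectory. If moreover $G\geq1/10$ or $T\leq2\pi$, there is exactly one, and it is the optimal trajectory.
\end{theorem}

We first collect formulas for constant pulses. We then construct the trajectory, and finally check the conditions of Theorem \ref{thm:convex}(c).

\subsection{Constant pulses}

Let
\[
f(s)=\frac{\cosh2\alpha s-\cos2\beta s}{4(\alpha^2+\beta^2)},\qquad F(s)=\int_0^sf .
\]
Both are positive for $s>0$. We have $f(0)=f'(0)=0$, $f''(0)=1$ and $f'''+4f'=4U^2F$. From $\alpha\coth\alpha s>1/s>\beta\cot\beta s$ we obtain
\begin{equation}\label{logf}
f'(s)/f(s)>2\beta\cot\beta s\geq0,\qquad 0<s\leq\tau,
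\end{equation}
because $f$ is a positive multiple of $\sinh^2\alpha s+\sin^2\beta s$.

For constant $u=\pm U$ and $s=t-t_0$, the pairs
\[
\Lambda_1=(f,\,uF),\qquad \Lambda_2=(f',\,uf),\qquad \Lambda_3=(4uF,\,f''+4f)
\]
solve \eqref{linear}. We say that they are based at $t_0$. The trajectory with $u\equiv U$ is
\begin{equation}\label{wG}
w_G=\frac{\beta^2\cosh2\alpha t+\alpha^2\cos2\beta t}{\alpha^2+\beta^2},\qquad
q_G=\frac{\beta^3\sinh2\alpha t+\alpha^3\sin2\beta t}{\alpha^2+\beta^2}.
\end{equation}
For $t>0$ it has $\dot w_G=4U^2F>0$ and $\ddot w_G=4U^2f>0$. The coefficient of $u$ in \eqref{system} at time $t_0$ is the initial value of $4q(t_0)\Lambda_1+w(t_0)\Lambda_3$. Variation of constants therefore gives, for every trajectory,
\begin{equation}\label{duhamel}
w(t)=w_G(t)-4\int_0^t\big(U-u(t')\big)\big[q(t')f(t-t')+Uw(t')F(t-t')\big]dt'\leq w_G(t).
\end{equation}

The next identity will control the zeros of the switching function.

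\begin{lemma}\label{lem:wronskian}
On an arc with constant $u=\pm U$ starting at $t_0$, let $\phi_i,\mu_i$ be the functions \eqref{mu} for $\Lambda_i$ based at $t_0$. Put $D=q(t_0)f+uw(t_0)F$. Then
\[
\mu_2\dot\phi_1-\mu_1\dot\phi_2=\frac{D}{w^2},\qquad\text{and}\qquad
\frac{d}{dt}\frac{\mu_2}{\mu_1}=-\frac{qD}{w^2\mu_1^2}\quad\text{where }\mu_1\neq0 .
\]
\end{lemma}

\begin{proof}
Direct substitution gives
\[
w^2(\mu_2\dot\phi_1-\mu_1\dot\phi_2)=q(f'^2-ff'')+uw(Ff''-ff')+u\dot w(f^2-Ff').
\]
Conservation of $\langle x,\Lambda_1\rangle$, $\langle x,\Lambda_3\rangle$ and $\langle\Lambda_1,\Lambda_1\rangle$ gives, respectively,
\begin{align*}
w(t_0)&=wf''-\dot wf'+(\ddot w+4w)f-4uqF,\\
q(t_0)&=q(f''+4f)-u\big[wf'-\dot wf+(\ddot w+4w)F\big],\\
f'^2&=2ff''+4f^2-4U^2F^2 .
\end{align*}
Inserting these in $D$ proves the first identity. The second follows from \eqref{mu}.
\end{proof}

\subsection{Construction of the pulse sequence}

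On an arc with $u=\pm U$, the function $p=\dot w\mp2\kappa q$ satisfies
\begin{equation}\label{p}
\dot p=\ddot w-4\alpha^2w,\qquad \ddot p=-4\beta^2p .
\end{equation}
It is thus a sinusoid with $p(t+\tau)=-p(t)$.

Fix $t_1>0$. Define the \emph{braking trajectory} by $u=U$ until $t_1$, then $u=-U$ as long as $q>0$, and $u=0$ afterwards. Every four-pulse trajectory coincides with a braking trajectory up to $t_3$. On the first arc $p=-2\kappa\alpha\sin2\beta t$. At $t_1$, $p$ jumps by $4\kappa q(t_1)$ and $\dot p$ is continuous. So on the second arc
\begin{equation}\label{second}
\dot w+2\kappa q=4\kappa q(t_1)\cos\theta-2\kappa\alpha\sin(\theta+\theta_1),\qquad \theta=2\beta(t-t_1),\quad\theta_1=2\beta t_1 .
\end{equation}
The left side is positive at $t_1$, so $\theta<\pi$ as long as $\dot w$ remains nonnegative. On the arc with $u=0$, $\dot w$ is a sinusoid of frequency 2. Hence $\dot w$ has a first zero $t_*>t_1$. In particular, every four-pulse trajectory satisfies
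\begin{equation}\label{durations}
t_2-t_1<\tau,\qquad L:=t_3-t_2<\pi/2,\qquad T-t_3<\tau .
\end{equation}

It also satisfies
\begin{equation}\label{singular}
w(T)\geq w(t_3)\geq\tan^2L .
\end{equation}
Indeed, if $L>0$, then $w=w_*\cos^2(t_*-t)+w_*^{-1}\sin^2(t_*-t)$ on $[t_2,t_3]$, with $w_*>1$. Put $\delta=t_*-t_3>0$, so that $L+\delta<\pi/2$. The inequality $w(t_2)\geq1$ is equivalent to $w_*\geq\tan^2(L+\delta)$. Therefore $w(t_3)\geq\tan^2(L+\delta)\cos^2\delta\geq\tan^2L$.

Next we show that the braking trajectory obeys
\begin{equation}\label{slope}
\dot w\leq2\kappa q+6\kappa\alpha w\quad\text{on }[t_1,t_*].
\end{equation}
On the second arc $w\geq1$ is increasing, so $q(t_1)\leq q+\alpha w\theta$. Since $\theta\cos\theta\leq1$ on $[0,\pi]$, it follows that $q(t_1)\cos\theta\leq q+\alpha w$, and \eqref{second} gives \eqref{slope}. On the arc with $u=q=0$, \eqref{ermakov} gives $\ddot\rho\leq0$. Thus $\dot w/w$ decreases there and \eqref{slope} persists.

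For $\sigma\geq t_1$, let $(w_\sigma,q_\sigma)$ follow the braking trajectory until $\sigma$ and use $u=U$ afterwards. Set
\[
M(\sigma)=\min_{\sigma\leq t\leq\sigma+\tau}\dot w_\sigma(t).
\]
This is jointly continuous in $t_1$ and $\sigma$. As $M(t_1)>0\geq M(t_*)$, it has a first zero $t_3\in(t_1,t_*]$. Write $(w,q)$ for the trajectory with $\sigma=t_3$, and let $T$ be the first zero of $\dot w$ in $[t_3,t_3+\tau]$. We check that $T$ is not an endpoint of this interval.

Since $w$ is nondecreasing, $q(t_3+\tau)\geq q(t_3)+\pi\alpha w(t_3)$. By \eqref{p} and \eqref{slope},
\[
\dot w(t_3+\tau)=2\kappa\big[q(t_3)+q(t_3+\tau)\big]-\dot w(t_3)\geq(2\pi-6)\kappa\alpha\, w(t_3)>0 .
\]
So $T<t_3+\tau$. Now $\dot w\geq0$ on both sides of $T$, which gives $\ddot w(T)=0$. From \eqref{linear},
\begin{equation}\label{nearT}
\dot w(t)=2\int_T^tu(t')q(t')\sin2(t-t')\,dt' .
\end{equation}
If $T=t_3$, then $uq\leq0$ just before $T$, and \eqref{nearT} gives $\dot w\leq0$ there. This contradicts $t_3\leq t_*$. We have thus obtained a four-pulse trajectory for every $t_1>0$, with $t_2$ the end of the negative pulse.

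It remains to show that every duration larger than $\pi/4$ occurs. By \eqref{nearT}, $T$ is the only zero of $\dot w$ in $[t_3,t_3+\tau]$. Differentiating \eqref{duhamel} in $t$, and using $f,f'>0$ on $(0,\tau]$, we find $\dot w_\sigma(T)<0$ for $\sigma$ slightly larger than $t_3$. So $M$ changes sign at its first zero. Consequently $t_3$ depends continuously on $t_1$, and so does the unique zero $T$.

Clearly $T\to\infty$ as $t_1\to\infty$. Now let $t_1\to0$. Since $w$ increases and $q(t_2)\geq0$, we have $t_2\leq2t_1\to0$. Hence $J_0(t_3)=J_0(t_2)\to1$, so $x(t_3)$ tends to the vacuum. This forces $T-t_3\to0$, because $\dot w_G>0$ on $(0,\tau]$. By \eqref{singular} it also forces $\limsup L\leq\pi/4$. Thus $\limsup T\leq\pi/4$, and the intermediate value theorem proves the first statement of Theorem \ref{thm:pulse}.

\subsection{Optimality}

Take any four-pulse trajectory. We define a costate on its second arc, continue it to $[0,T]$, and check its signs arc by arc. The restriction on $G$ and $T$ enters only on the first arc.

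\emph{The negative pulse.} Apply Lemma \ref{lem:wronskian} with $t_0=t_1$ and $u=-U$. On $(t_1,t_2]$ we have $\mu_1=qf/w+UF>0$. Also $D>0$, because $q(t_1)\geq Uw(t_1)(t_2-t_1)$ and $F(s)<sf(s)$ for $0<s\leq\tau$. So $\mu_2/\mu_1$ is strictly decreasing. Put
\begin{equation}\label{k}
k=\frac{\mu_2(t_2)}{\mu_1(t_2)}=\left.\frac{qf'+Uwf}{qf+UwF}\right|_{t=t_2},\qquad \Lambda=k\Lambda_1-\Lambda_2 .
\end{equation}
Then $\mu<0$ on $(t_1,t_2)$, $\mu(t_1)=\mu(t_2)=0$, and $\dot\phi(t_2)=D/(w^2\mu_1)>0$.

Let $\theta_2=2\beta(t_2-t_1)<\pi$ and $k_0=2\beta\cot(\theta_2/2)$. By \eqref{logf}, $f'\geq k_0f$ on $[0,t_2-t_1]$, and integration gives $f\geq k_0F$. Hence
\begin{equation}\label{kbound}
k\geq2\beta\cot(\theta_2/2)>0 .
\end{equation}

By \eqref{mu}, $\mu$ remains zero on $[t_2,t_3]$, so it vanishes at all switchings and $H_c$ is continuous. On each arc $H_c$ is constant, since there $\dot x$ solves the same linear system as $\Lambda$. Evaluating \eqref{Hc} at $t_1$, where $\dot W=-1$ and $\ddot W=k$, we obtain
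\[
H_c=\tfrac14\big(k\dot w_G(t_1)+\ddot w_G(t_1)\big)>0\quad\text{on }[0,T].
\]

\emph{The singular arc.} Here \eqref{Hc} gives
\[
\frac{d}{dt}\frac{w^2\dot\phi}{\dot w}=\frac{4wH_c}{\dot w^2}>0 .
\]
Therefore $\dot\phi>0$ on $[t_2,t_3]$.

\emph{The last pulse.} Now base the $\Lambda_i$ at $t_3$, with $u=U$. Both functions in the pair $\Lambda-\phi(t_3)x$ vanish at $t_3$. This solution is therefore $a_1\Lambda_1+a_2\Lambda_2$, with $a_2=w(t_3)\dot\phi(t_3)>0$.

By \eqref{ermakov}, $z=\dot\rho/\rho$ satisfies $\dot z\geq-1-z^2$, and $z(T)=0$. Together with $T-t_3<\tau$, $\beta>1$ and \eqref{logf}, this gives
\[
\dot w/w\leq2\tan(T-t)<2\beta\cot\beta(t-t_3)<f'/f\quad\text{on }(t_3,T].
\]
So $\phi_1=f/w$ increases, and $\mu_1>0$ by \eqref{mu}. Clearly $D>0$. By Lemma \ref{lem:wronskian}, $\mu/\mu_1=a_1+a_2\mu_2/\mu_1$ is decreasing. It is positive at $T$, since $Uw(T)\mu(T)=H_c$ by \eqref{target}. Hence $\mu>0$ on $(t_3,T]$.

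\emph{The first pulse.} For $t<t_1$ the costate is $k\Lambda_1-\Lambda_2$, based at $t_1$ with $u=U$. As $f$ is even,
\begin{equation}\label{first}
\mu(t)=\frac{q_G(t)}{w_G(t)}\big[f'(s)+kf(s)\big]+U\big[f(s)+kF(s)\big],\qquad s=t_1-t .
\end{equation}
Put $\eta=2\beta s\in(0,\theta_1]$, $K=k/(2\beta)$ and $y=q_G/(\beta w_G)\geq0$. Then $\mu$ is a positive multiple of $yA+B$, where
\begin{align*}
A&=\kappa\sinh\kappa\eta+\sin\eta+K(\cosh\kappa\eta-\cos\eta),\\
B&=\kappa(\cosh\kappa\eta-\cos\eta)+K(\sinh\kappa\eta-\kappa\sin\eta)>0 .
\end{align*}
For $\eta\leq\pi$ we have $A>0$, so we may assume $\theta_1>\pi$. Then $q(t_1)\geq Ut_1=\alpha\theta_1>3\alpha$. The left side of \eqref{second} is positive at $t_2$, so $\cos\theta_2>-1/6$. By \eqref{kbound}, $K^2>5/7$, and thus $K>0.8$.

Both $A$ and $B$ increase with $K$, so it suffices to treat $K=0.8$. For $\eta\leq4.49<\pi+2\arctan0.8$ we have $A\geq\sin\eta+0.8(1-\cos\eta)\geq0$. For $\eta\geq4.49$ we use $\sqrt{1+0.8^2}<1.281$ and $\eta-\sin\eta>5.46$ to obtain
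\[
A>\kappa\sinh\kappa\eta+0.8\cosh\kappa\eta-1.281,\qquad B\geq0.8\kappa(\eta-\sin\eta)>4.36\kappa .
\]
There are three cases.
\begin{itemize}
\item If $\kappa\geq1/4$, then $\cosh\kappa\eta>1.62$ and $A>0$.
\item If $0.099\leq\kappa\leq1/4$, then $\sinh\kappa\eta>0.444$ and $\cosh\kappa\eta>1.098$, so $A>-0.36$. By \eqref{wG}, $y\leq(1+\kappa^3)/(1-\kappa^2)\leq13/12$. Hence $yA+B>-0.39+0.43>0$.
\item If $\kappa<0.099$, then $G<1/10$, so by hypothesis $T\leq2\pi$. Here $\beta<1.005$, which gives $2\beta t=\theta_1-\eta<8.2$. As $w_G$ increases, $y\leq Ut/\beta=2\kappa\beta t<8.2\kappa$. Since $A>-0.481$, we get $yA+B>(4.36-3.95)\kappa>0$.
\end{itemize}
Thus $\mu>0$ on $[0,t_1)$. Also $q(T)>0$, so Theorem \ref{thm:convex}(c) shows that the trajectory is optimal. Uniqueness follows from Theorem \ref{thm:convex}(b). This completes the proof of Theorem \ref{thm:pulse}. \qed

\medskip
We have not tried to optimize the constants $1/10$ and $2\pi$. The restriction cannot, however, be removed altogether.

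\begin{proposition}\label{prop:failure}
There is $\varepsilon>0$ such that no four-pulse trajectory is optimal when $G<\varepsilon$ and $GT>1/\varepsilon$.
\end{proposition}

\begin{proof}
Suppose that there is a sequence of optimal four-pulse trajectories with $G\to0$ and $GT\to\infty$. The costate given by Pontryagin's principle has $\mu(t_1)=\mu(t_2)=0$, and $\mu\leq0$ in between. Modulo $x$ it is therefore a positive multiple of \eqref{k}. So \eqref{first} must be nonnegative.

Along the sequence $\alpha\sim G$, $\beta\to1$, and $f(s)\to\frac12\sin^2s$ in $C^1$ on bounded intervals. By \eqref{durations}, $T-t_1$ is bounded, so $\alpha t_1\to\infty$. From \eqref{wG}, $q_G/w_G\to1$ uniformly on $[t_1-\pi,t_1]$, $w_G(t_1)\sim w_G(T)$, and $\dot w_G(T)\sim Uw_G(T)$. On $[t_1,T]$ we have $w_G(t_1)\leq w\leq w_G(T)$ and $|\dot q|\leq Uw$. So $q/w\to1$ there too, and eventually $t_2=t_3$.

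The derivative of \eqref{duhamel} at $T$ now gives $\dot w_G(T)=O\big(U(t_2-t_1)w_G(T)\big)$. Hence $t_2-t_1$ stays bounded away from zero, and $k$ is bounded by \eqref{k}. For $0\leq s\leq\pi$, expression \eqref{first} becomes
\[
\sin s\,\big(\cos s+\tfrac12k\sin s\big)+o(1).
\]
For a fixed $s$ slightly below $\pi$ this is eventually negative, a contradiction.
\end{proof}

\section{Speed limits and discussion}
\label{sec:limits}

We now estimate the maximum squeezing. No restriction on $G$ is needed, because the upper bounds hold for all trajectories and the lower bounds use only the existence of four-pulse trajectories.

\begin{theorem}\label{thm:limits}
Let $\alpha,\beta$ be given by \eqref{constants}.
\begin{enumerate}
\item[(a)] For every $G>0$, $r^*(G,T)>0$ if and only if $T>\pi/4$.
\item[(b)] If $\pi/4<T<\pi/2$, then $\cosh2r^*(G,T)<\tan^2T$ for every $G>0$, and $\cosh2r^*(G,T)\to\tan^2T$ as $G\to\infty$.
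\item[(c)] There is an absolute constant $C$ such that, for all $G>0$ and $T\geq\pi/2$,
\[
\big|\,r^*(G,T)-\alpha\,(T-\pi/2)-\ln\beta\,\big|\leq C .
\]
\end{enumerate}
\end{theorem}

\begin{proof}
Consider a trajectory satisfying \eqref{target}, and a time $t_0\geq0$ with $0<T-t_0\leq\pi/2$. Put $s=t-t_0$ and $\xi=\rho\cos s-\dot\rho\sin s$. By \eqref{ermakov}, $\xi$ is strictly decreasing on $[t_0,T]$. Since $\xi(T)\geq0$, it is positive before $T$. Again by \eqref{ermakov},
\[
\frac{d}{dt}\Big(\xi^2+\frac{\sin^2s}{\rho^2}\Big)=-\frac{2\xi q^2\sin s}{\rho^3}\leq0 .
\]
Therefore
\begin{equation}\label{backward}
w(t_0)\geq w(T)\cos^2(T-t_0)+\frac{\sin^2(T-t_0)}{w(T)},
\end{equation}
with strict inequality if $q(T)>0$.

If $T\leq\pi/2$ and $w(T)>1$, take $t_0=0$. Then \eqref{backward} becomes
\[
\big(w(T)-1\big)\big(w(T)\cos^2T-\sin^2T\big)<0 .
\]
This forces $T>\pi/4$ and gives the bound in (b). For $T>\pi/4$, a four-pulse trajectory has $w(T)>1$, which completes (a).

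From \eqref{wG}, $\frac12(\cosh2\alpha t-1)\leq w_G\leq\cosh 2\alpha t$. Together with $w_G\geq1$, this gives
\begin{equation}\label{exp}
\tfrac16e^{2\alpha t}\leq w_G(t)\leq e^{2\alpha t}.
\end{equation}
Fix $T\in(\pi/4,\pi/2)$ and take four-pulse trajectories with $G\to\infty$. Since $w_G(t_1)\leq w(T)<\tan^2T$, we have $t_1\to0$. By \eqref{durations}, $L\to T$, and \eqref{singular} gives the limit in (b).

For (c), put $\Gamma=e^{2\alpha(T-\pi/2)}$. It suffices to bound $\cosh2r^*$ above and below by absolute positive multiples of $\beta^2\Gamma$. Choose $t_0=T-\pi/2+1/\beta$ in \eqref{backward}. With \eqref{duhamel} and \eqref{exp} we obtain
\[
w(T)\sin^2(1/\beta)\leq w_G(t_0)\leq e^2\,\Gamma,
\]
which is the upper bound.

For the lower bound take a four-pulse trajectory, and put $d=\pi/2-L\in(0,\pi/2]$. By \eqref{durations},
\begin{equation}\label{t1}
T-\pi/2+d\leq t_1+\pi/\beta .
\end{equation}
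So \eqref{exp} gives $w(t_1)\geq e^{-2\pi}\Gamma/6$. If $\alpha\leq1$ this is enough, as $\beta^2\leq2$.

Suppose next that $\alpha t_1\geq1$. By \eqref{wG},
\[
\frac{\dot\rho(t_1)}{\rho(t_1)}\geq\alpha\,\frac{\sinh2\alpha t_1-1}{\cosh2\alpha t_1+1}\geq\frac\alpha2 .
\]
By \eqref{ermakov}, $\rho^2+\dot\rho^2$ increases while $\dot\rho>0$. Hence $w(T)\geq(1+\alpha^2/4)w(t_1)\geq\beta^2w(t_1)/4$, which is again enough.

Finally, suppose that $\alpha>1$ and $\alpha t_1<1$. Then \eqref{t1} gives $\Gamma\leq e^{2+2\pi}$ and $d\leq(1+\pi)/\alpha$. By \eqref{singular},
\[
w(T)\geq\max(1,\cot^2d)\geq\frac1{2d^2}\geq\frac{\beta^2}{4(1+\pi)^2}. \qedhere
\]
\end{proof}

By Theorem \ref{thm:convex}(a), convex combinations with the vacuum trajectory reach every $r\in[0,r^*]$. Parts (a) and (b) therefore show that the infimum, over all coupling strengths, of the time needed to prepare $|\psi_r\rangle$ with $r>0$ is
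\[
T_{\min}(r)=\arctan\sqrt{\cosh2r}.
\]
It lies between one eighth and one quarter of the mechanical period. This limit concerns the prescribed target, and it does not prevent other entangled states from appearing sooner.

Part (c) shows that $r^*/T\to\alpha$ as $T\to\infty$, for every $G$. For weak coupling $\alpha\sim G$, which is the rate of the rotating wave approximation and also the rate available with instantaneous local rotations \cite{Kraus03}. For strong coupling the rate is only $\alpha=\sqrt G+O(G^{-1/2})$.

The duration $T=\pi/2$, which was used in \cite[figure 2]{Stefanatos17} to plot the squeezing against $G$, is exactly the critical one. There $r^*=\frac12\ln G+O(1)$. For shorter durations $r^*$ saturates, and for longer ones it grows like $\sqrt G$.

It was also observed in \cite{Stefanatos17} that the singular arc lengthens as $G$ grows. We can identify its limit: for fixed $T>\pi/4$, its length tends to $\min(T,\pi/2)$ as $G\to\infty$. For $T<\pi/2$ this was shown in the proof of (b). For $T\geq\pi/2$, the inequality $w_G(t_1)\leq w(T)$, together with \eqref{exp} and (c), gives $t_1\leq T-\pi/2+o(1)$. The claim then follows from \eqref{durations}.

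\section{Conclusion}
\label{sec:conclusion}

We showed that maximizing optomechanical two-mode squeezing with a bounded coupling is a convex problem, in the lossless resonant model with a vacuum initial state. This allowed us to identify the globally optimal pulse for all durations when $G\geq1/10$, and for all couplings when the duration is at most one mechanical period. We also obtained the exact minimum preparation time for unbounded coupling and the exact long-time growth rate for every coupling. For weak coupling and long durations the optimal control is still unique and has finitely many arcs, but by Proposition \ref{prop:failure} it is not always the four-pulse solution. Its description in that regime remains open, as does the extension to thermal initial states and to dissipation.

\end{document}
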